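# Sender-Receiver Alignment Below the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Can we measure how much the sending and receiving roles of a directed network have in common when neither role can be recovered? We show that we can, provided the latent dimension $d$ is large, and we determine how accurately. Consider a sparse directed random dot product graph whose non-zero singular values are only known to exceed a fraction $\gamma<1$ of the spectral threshold. No embedding is then guaranteed to capture a non-vanishing share of either role. Nevertheless, the minimax error for the effective shared dimension is of order $d^{1-(4/\pi)\arctan\gamma+o(1)}+\sqrt{d\rho_n}$, where $\rho_n$ is the sparsity factor. When $\gamma$ may shrink, error $o(d)$ is attainable if and only if $\gamma\log d\to\infty$. Measuring alignment therefore needs fewer edges than embedding, by a factor of order $\log^2 d$. Our estimator is built from oriented cycle counts, does not require the dimension to be known, and allows arbitrary reciprocity. It is consistent for co-blockmodels with many communities even at bounded degree.

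## 1 Introduction

Anonymous (2026) proposed to measure the overlap between sending and receiving behaviour by the *effective shared dimension* $\Psi_F$. This is the sum of the squared cosines of the principal angles (Krzanowski, 1979) between a network's sending and receiving subspaces. They estimate both subspaces by singular vectors, compare the estimates, and prove consistency and asymptotic normality.

That theory fixes the latent distribution and lets the degree grow, so every latent direction eventually stands far above the noise. A large sparse network may instead have many directions, most of them too weak to appear in a scree plot. Comparing embeddings then describes only the few visible directions. We ask whether the alignment of the full subspaces can still be learned.

We answer this question with matching upper and lower bounds (Section 3). At every fixed signal level below the spectral threshold, $\Psi_F/d$ can be estimated at a polynomial rate in $d$, and we find the exact exponent. We also find the signal level at which consistency is lost, and show that the subspaces themselves cannot be estimated in this regime. The estimator (Section 4) allows dependence between the two edges joining a pair of nodes, which Anonymous (2026) identifies as a limitation of the spectral approach.

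The spectral threshold is that of Baik et al. (2005) and Benaych-Georges & Nadakuditi (2012). Chandak & Yun (2026) study the corresponding transition for the alignment of empirical subspaces. Below the threshold, Onatski et al. (2014) obtain tests of non-trivial power, and Jung et al. (2020) estimate a fixed rank when all spikes have one known strength. Here the rank grows, and the strengths are unknown and unequal, which is what determines the rate. Rush et al. (2022) show that, for low-degree algorithms in a model with few small communities, counting communities is no easier than finding them. We find such a separation when the dimension is large.

Subgraph counts as moment estimators appear in Bickel et al. (2011) and Mossel et al. (2015), and Kong & Valiant (2017) use cycles to estimate a covariance spectrum. Pairing polynomial approximation with moment matching goes back to Lepski et al. (1999). Our logarithmic gain is analogous to that for support size (Valiant & Valiant, 2011; Wu & Yang, 2019). Polyanskiy et al. (2017) use complex analysis to find minimax exponents, and Fanizza et al. (2026) prove moment-matching lower bounds for quantum spectra and rank.

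The main obstacle to the lower bound is that both hypotheses are far from pure noise, so they cannot be compared through a null model. We compare them directly, by iterating Gaussian integration by parts along a path of spectra. Integration by parts is used for fixed-rank likelihood ratios by El Alaoui et al. (2020). The upper bound uses the orthogonal decomposition of Janson & Nowicki (1991), a Carleman formula (Aizenberg, 1993) and the tensor construction of Smolyak (1963).

## 2 Effective shared dimension in growing dimension

**Definition 1** (Directed random dot product graph). Let $F$ be a compactly supported distribution on $\mathbb R^{d_F}\times\mathbb R^{d_F}$ with $\mathbf x^\top\mathbf y'\in[0,1]$ for all $(\mathbf x,\mathbf y),(\mathbf x',\mathbf y')$ in its support. Assume that $\Delta_x=\mathbb E[\mathbf x\mathbf x^\top]$ and $\Delta_y=\mathbb E[\mathbf y\mathbf y^\top]$ are invertible. Draw $n$ independent pairs $(\mathbf x_i,\mathbf y_i)\sim F$, forming the rows of $\mathbf X$ and $\mathbf Y$. Given these, set $\mathbf A_{ii}=0$ and draw independently
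$$\mathbf A_{ij}\sim\mathrm{Bernoulli}(\rho_n\mathbf x_i^\top\mathbf y_j),\qquad i\ne j.$$

With $\Delta_{xy}=\mathbb E[\mathbf x\mathbf y^\top]$, the effective shared dimension is
$$\Psi_F=\operatorname{tr}\big(\Delta_x^{-1}\Delta_{xy}\Delta_y^{-1}\Delta_{xy}^\top\big).$$
Equivalently, $\Psi_F=\operatorname{tr}(\Pi_x\Pi_y)$, where $\Pi_x$ and $\Pi_y$ project $L^2(F)$ onto the spans of the coordinates of $\mathbf x$ and of $\mathbf y$.

Since $\Psi_F$ counts weak and strong directions equally, some lower bound on their strength is needed. The population version of the smallest non-zero singular value of $\rho_n\mathbf X\mathbf Y^\top$ is
$$\sigma_F=n\rho_n\,\lambda_{\min}(\Delta_x\Delta_y)^{1/2}.$$
The spectral threshold for noise of variance $\rho_n$ is $\sqrt{n\rho_n}$.

**Definition 2** (Minimax risk). Let $\mathcal F(d,\gamma)$ consist of all $F$ with $d_F\le d$ and $\sigma_F\ge\gamma\sqrt{n\rho_n}$. Set
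$$\mathcal R_\Psi=\inf_{\widehat\Psi}\sup_{F\in\mathcal F(d,\gamma)}\mathbb E|\widehat\Psi(\mathbf A)-\Psi_F|,$$
and define $\mathcal R_{\dim}$ in the same way with $d_F$ as the target.

We let $d$ depend on $n$, and use two assumptions.

**A1.** The sparsity factor satisfies $\rho_n\log n\to0$.

**A2.** The dimension satisfies $d\to\infty$ and $d\le n\rho_n/\log^5n$.

Since $\operatorname{tr}(\Delta_x\Delta_y)\le1$, every $F$ in the class has $d_F\le n\rho_n/\gamma^2$. For fixed $\gamma$, Assumption **A2** thus covers all possible growing dimensions up to a logarithmic factor.

## 3 The limits of estimation

Write
$$\boxed{\kappa(\gamma)=\frac4\pi\arctan\gamma.}$$
All proofs are in Appendix A.

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $\varepsilon>0$, and let $\kappa=\kappa(\gamma)$. Under Assumptions **A1** and **A2** there are $c,C>0$ such that, for all large $n$:*

(i) $c\big(d^{1-\kappa-\varepsilon}+\sqrt{d\rho_n}\big)\le\mathcal R_\Psi\le C\big(d^{1-\kappa+\varepsilon}+\sqrt{d\rho_n}\big)$.

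(ii) $c\,d^{1-\kappa-\varepsilon}\le\mathcal R_{\dim}\le C\,d^{1-\kappa+\varepsilon}$.

*The lower bound in (i) holds even if $d_F$ is revealed to the estimator.*

For example, $\kappa(\sqrt2-1)=1/2$. With about 17% of the edges needed to reach the spectral threshold, $\Psi_F/d$ can be estimated at rate $d^{-1/2+o(1)}$, and no faster.

**Theorem 2.** *Let $\gamma=\gamma_n\in(0,1]$ be any sequence. Under Assumptions **A1** and **A2**,*
$$\mathcal R_\Psi=o(d)\quad\Longleftrightarrow\quad\gamma_n\log d\to\infty .$$
*The same equivalence holds for $\mathcal R_{\dim}$.*

If $s^2$ is the assumed lower bound on $\lambda_{\min}(\Delta_x\Delta_y)$, this condition reads $n\rho_n\gg s^{-2}/\log^2d$. The next result shows that embedding requires $n\rho_n\ge(1-o(1))s^{-2}$. Here $\mathbf\Pi_{\mathbf X}$ and $\mathbf\Pi_{\mathbf Y}$ project onto the column spaces of $\mathbf X$ and $\mathbf Y$.

**Theorem 3.** *Fix $\gamma\in(0,1)$. Under Assumptions **A1** and **A2** there are $c>0$ and priors on $\mathcal F(d,\gamma)$, under which $d_F=d$ and $\Psi_F\ge cd$, such that every orthogonal projection $\widehat{\mathbf\Pi}(\mathbf A)$ of rank at most $d$ satisfies*
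$$\mathbb E\operatorname{tr}(\widehat{\mathbf\Pi}\mathbf\Pi_{\mathbf X})+\mathbb E\operatorname{tr}(\widehat{\mathbf\Pi}\mathbf\Pi_{\mathbf Y})=o(d).$$

**Where the exponent comes from.** Measure squared singular values in units of $n\rho_n$. Informally, the sum of a polynomial $p$ over these values can be estimated with error comparable to the size of $p$ on the complex unit disc. To count directions we need $p(0)=0$ and $p\approx1$ on the spectrum, which lies in $[\gamma^2,\infty)$. The trade-off is governed by the probability that planar Brownian motion from $0$ reaches the unit circle before the slit $[\gamma^2,1)$.

This probability is $\kappa(\gamma)$. Indeed, $t\mapsto(t+t^{-1}+2)/(\gamma+\gamma^{-1})^2$ maps the slit disc conformally onto the complement of $[0,1]$ in the sphere. It sends $0$ to $\infty$ and the circle onto $[0,4\gamma^2/(1+\gamma^2)^2]$. Harmonic measure from $\infty$ is the arcsine law, which gives this interval mass $\frac2\pi\arcsin\frac{2\gamma}{1+\gamma^2}=\kappa(\gamma)$.

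## 4 Estimating the effective shared dimension from cycles

The upper bounds hold in a wider model. In this section, the pairs $(\mathbf A_{ij},\mathbf A_{ji})$, $i<j$, are conditionally independent and have the marginals of Definition 1. The joint law of a pair may be any function of its two latent positions.

Let $\lambda\in[1,n\rho_n]$ bound the expected degrees $n\rho_n\mathbf x^\top\mathbb E[\mathbf y]$ and $n\rho_n\mathbb E[\mathbf x]^\top\mathbf y$ on the support of $F$. Put
$$h=n\rho_n/\lambda,\qquad \mathbf W=n\mathbf A/\sqrt\lambda .$$
The choice $\lambda=n\rho_n$, $h=1$ is always available when $n\rho_n\ge1$.

Expand $\operatorname{tr}[(\mathbf W\mathbf W^\top)^a(\mathbf W^\top\mathbf W)^b]$ as a sum over sequences of $2a+2b$ nodes. Let $T_{a,b}$ be the *average* of the terms in which all nodes are distinct. This is a rescaled count of cycles with a given orientation pattern. For polynomials $p(t)=\sum p_{[a]}t^a$ and $q(t)=\sum q_{[b]}t^b$ divisible by $t^2$, set
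$$T(p,q)=\sum_{a,b}p_{[a]}q_{[b]}T_{a,b},\qquad T(p)=\sum_ap_{[a]}T_{a,0}.$$
Proposition 6 constructs polynomials $p_0=0,p_1,p_2,\dots$ that converge geometrically to $1$ on $[\gamma^2,\lambda]$. Our estimators are
$$\boxed{\widetilde\Psi_m=\sum_{j=1}^mT(p_j-p_{j-1},\,p_{m-j})}\qquad\text{and}\qquad\boxed{\widetilde d_m=T(p_m).}$$
The telescoping sum avoids paying for the size of $p_m$ twice, as $T(p_m,p_m)$ would.

**Theorem 4.** *Fix $\gamma\in(0,1)$ and $\nu\in(0,\kappa(\gamma))$, and assume **A1**. There is a constant $C$ such that, for all large $n$, all $F$ as above with $\sigma_F\ge\gamma\sqrt\lambda$, and all $1\le m\le\log n$:*

(i) $\|\widetilde\Psi_m-\Psi_F\|_{L^2}\le Cm\big(d_Fe^{-\nu m}+\sqrt h\,e^{(1-\nu)m}\big)+C\sqrt{d_F\rho_n}$.

(ii) $\|\widetilde d_m-d_F\|_{L^2}\le C\big(d_Fe^{-\nu m}+\sqrt h\,e^{(1-\nu)m}\big)$.

In particular, $\widetilde\Psi_m/\widetilde d_m$ is consistent for the shared fraction $\Psi_F/d_F$ whenever $m\to\infty$ with $e^m\le d_F/\sqrt h$.

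**Example: A co-blockmodel of bounded degree.** Give each node a sending community $z_i$ and a receiving community $w_i$ (Rohe et al., 2016). Let each be uniform on $\{1,\dots,d\}$, with arbitrary joint law. Let the edge $i\to j$ have probability $(\lambda d/n)\mathbf Q_{z_iw_j}$, where $\lambda\ge1$ is fixed and $\mathbf Q$ is an unknown doubly stochastic matrix with singular values at least $\theta>0$. Then $\Psi_F/d$ is the probability that two nodes with the same sending community also have the same receiving community.

Here $h=d$ and $\sigma_F\ge\lambda\theta$. Suppose $d\to\infty$ and $d\log n=o(n)$. Theorem 4 with $m=\lfloor\frac12\log d\rfloor$ estimates this probability at a polynomial rate in $d$, however small the fixed number $\lambda\theta^2$ is. The cycles have length $O(\log n)$, so colour coding (Alon et al., 1995) approximates their counts to inverse-polynomial relative accuracy in randomised polynomial time.

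## 5 What remains open?

The estimator uses cycles of length $O(\lambda m)$, and we do not claim a polynomial-time implementation when $\lambda$ diverges. Our lower bounds require **A2**, so they do not show that the rate in the bounded-degree example is optimal. We have not treated adaptation to an unknown $\gamma$, or the degree-free variant of $\Psi_F$.

## A Proofs

### A.1 Notation

We write $\rho=\rho_n$ and take $n$ large. Constants $c,C>0$ may change between lines and depend only on parameters that are held fixed. We use two classical facts (see Ransford, 1995).

- **Bernstein–Walsh.** Let $L\subset\mathbb C$ be compact with connected complement, and let $O\supset L$ be open. There are $C$ and $\theta<1$ such that every $f$ analytic on $O$ is, on $L$, within $C\theta^k\sup_O|f|$ of a polynomial of degree at most $k$.
- **Two constants.** Let $f$ be analytic on the unit disc, with $|f|\le1$ there and $|f|\le\epsilon$ on a closed interval $E\subset(0,1)$. Then $|f(0)|\le\epsilon^{\omega}$, where $\omega$ is the probability that Brownian motion from $0$ hits $E$ before the circle.

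### A.2 Proof of Theorem 4

Put $\Sigma=\{t:|t|\le2\lambda,\ |\arg t|\le\delta\}$. We first compress this long sector into a bounded one.

**Proposition 5.** *For each $a\in(0,1/2)$ there are $R\ge2$ and $\delta\in(0,a)$ such that, for all $\lambda\ge1$, the polynomial*
$$\psi(t)=R\big\{1-(1-t/(RN))^N\big\},\qquad N=\lceil\lambda\rceil,$$
*has the following properties.*

(i) *$|\psi(t)-t|\le a$ for $|t|\le2$, and $|\psi(t)|\le2Re^{|t|}$ for all $t$.*

(ii) *On $\Sigma$ we have $|\arg\psi|\le a$, $(1-a)\min(|t|,1)\le|\psi|\le2R$, and $|\psi-R|\le Re^{-|t|/(2R)}$.*

*Proof.* Part (i) follows from the binomial expansion. For $t\in\Sigma$, write $\psi=R(1-e^{-v})$ with $v=(t/R)(1+O(1/R))$. Let $\epsilon=\delta+1/R$ and $v_1=\operatorname{Re}v$. Then $v_1=(|t|/R)(1+O(\epsilon))$ and $|\operatorname{Im}v|=O(\epsilon v_1)$. Since $v_1e^{-v_1}\le1-e^{-v_1}$, we get $\psi=R(1-e^{-v_1})(1+O(\epsilon))$. Taking $\epsilon$ small gives (ii). □

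Fix a large constant $C_0$. Call a real polynomial $p$ divisible by $t^2$ *admissible*, with constants $p_\infty\in\mathbb R$ and $M_p\in[1,n^{C_0}]$, if:

- $\deg p\le C_0\lambda\log n$, and $|p(t)|\le n^{C_0(1+|t|)}$ on $\mathbb C$;
- $|p(t)-p_\infty|\le M_p/(1+|t|)$ on $\{|t|\le1+\delta\}\cup\Sigma$.

When $\delta<\gamma^2$, also put $\Sigma_*=\Sigma\cap\{|t|\ge\gamma^2-\delta\}$ and $\epsilon_p=\sup_{\Sigma_*}|t|\,|p(t)-p_\infty|$.

**Proposition 6.** *Fix $\gamma\in(0,1)$ and $\nu\in(0,\kappa(\gamma))$. There are $\delta\in(0,\gamma^2)$ and admissible polynomials $p_m$, $0\le m\le\log n$, with $p_0=0$, $\deg p_m\le C\lambda m$ and*
$$M_{p_m}\le Ce^{(1-\nu)m},\qquad \sup_{\Sigma_*}|p_m-1|+|(p_m)_\infty-1|+\epsilon_{p_m}\le Ce^{-\nu m}.$$

*Proof.* For $0<a<\gamma^2$, let
$$S_a=\{|t|\ge\gamma^2-a,\ |\arg t|\le a\},\qquad D_a=\{|t|<1+a\}\setminus S_a .$$
Let $\Lambda$ be the part of $\partial D_a$ on the circle $|t|=1+a$, and let $u$ be its harmonic measure in $D_a$. Almost every Brownian path that reaches the unit circle before $[\gamma^2,1]$ leaves $D_a$ through $\Lambda$ for all small $a$. By the calculation in Section 3, we can therefore fix $a$ with $u(0)>\nu$.

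The domain $D_a$ is simply connected, so there is an analytic $\phi$ on it with $\operatorname{Re}\phi=u-u(0)$ and $\phi(0)=0$. For $m\ge1$, the function $g_m(t)=(1-m\phi'(0)t)e^{m\phi(t)}$ is bounded and equals $1+O(t^2)$ at $0$. Hence
$$\frac1{t^2}=\frac1{2\pi i}\oint_{\partial D_a}\frac{g_m(z)}{z^2(t-z)}\,dz,\qquad t\notin\overline{D_a}.$$
Let $f_m(t)$ be the contribution of $\Lambda$ to this integral, which is analytic off $\Lambda$. We have $|g_m|\le Cme^{m(1-u(0))}$ on $\Lambda$ and $|g_m|\le Cme^{-mu(0)}$ on the rest of the boundary. So $|f_m|\le Ce^{(1-\nu)m}$ on compact sets missing $\Lambda$, and $|f_m-t^{-2}|\le Ce^{-\nu m}$ on compact sets missing $\overline{D_a}$.

Take $R,\delta,\psi$ from Proposition 5 with $a/4$ in place of $a$. Put $L_1=\{|t|\le1+a/2\}$ and $L_2=S_{a/2}\cap\{|t|\le3R\}$. Their union is star-shaped and misses $\Lambda$. By Bernstein–Walsh, a polynomial of degree at most $Cm$ approximates $f_m$ on it to within $e^{-m}$. Multiply this polynomial by $t^2$ and take real parts of its coefficients. Both sets are symmetric under conjugation, so the result $\hat p_m$ satisfies
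$$|\hat p_m|\le Ce^{(1-\nu)m}\ \text{ on }L_1,\qquad|\hat p_m-1|\le Ce^{-\nu m}\ \text{ on }L_2 .$$

Set $p_m=\hat p_m\circ\psi$ and $(p_m)_\infty=\hat p_m(R)$. The map $\psi$ sends $\{|t|\le1+\delta\}$ into $L_1$ and $\Sigma_*$ into $L_2$. Since $R$ is interior to $L_2$, Cauchy's estimate gives $|\hat p_m(s)-\hat p_m(R)|\le Ce^{-\nu m}|s-R|$ on $L_2$. Finally, $|\hat p_m(s)|\le Ce^m\max(1,|s|)^{Cm}$ on $\mathbb C$. All the claims now follow from Proposition 5. □

For latent positions $\omega=(\mathbf x,\mathbf y)$ and $\omega'=(\mathbf x',\mathbf y')$, let $K(\omega,\omega')=n\rho\,\mathbf x^\top\mathbf y'/\sqrt\lambda$. This is the conditional mean of an entry of $\mathbf W$. As an operator on $L^2(F)$, $K$ has rank $d_F$ and smallest non-zero singular value $\sigma_F/\sqrt\lambda$. Schur's test gives $\|K\|\le\sqrt\lambda$. Integrating in either variable,
$$0\le K\le n\rho,\qquad\int K^2\,dF\le n\rho. \tag{1}$$
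The conditional variance of an entry of $\mathbf W$ is at most $nV$, where $V=K/\sqrt\lambda$ satisfies
$$V\le h,\qquad\int V\,dF\le1. \tag{2}$$
A cycle on at least four distinct nodes uses each unordered pair at most once. Therefore
$$\mathbb ET(p,q)=\operatorname{tr}[p(KK^*)q(K^*K)],\qquad\mathbb ET(p)=\operatorname{tr}p(KK^*). \tag{3}$$

The coefficients of $p_m$ are large, so the variance bound must preserve cancellation between cycles of different lengths.

**Proposition 7.** *Assume **A1** and $d_F\le n$, and let $p,q$ be admissible.*

(i) *With $C$ depending only on $\delta$ and $C_0$,*
$$\operatorname{sd}T(p,q)\le CM_pM_q\big(\sqrt h+\sqrt{d_F\rho}\big),\qquad\operatorname{sd}T(p)\le CM_p\big(\sqrt h+\sqrt{d_F\rho}\big).$$

(ii) *If $\sigma_F\ge\gamma\sqrt\lambda$ and $\delta<\gamma^2$, then, with $C$ also depending on $\gamma$,*
$$\operatorname{sd}T(p,q)\le CM_pM_q\sqrt h+C(\epsilon_p+|p_\infty|)(\epsilon_q+|q_\infty|)\sqrt{d_F\rho},$$
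$$\operatorname{sd}T(p)\le CM_p\sqrt h+C\epsilon_p\sqrt{d_F\rho}.$$

*Proof.* The cycle in $T_{a,b}$ consists of two *arcs*, of lengths $2a$ and $2b$, which meet at two *junctions*. Edge orientations alternate along each arc. The argument for $T(p)$ is the same, with one arc and one junction, until the final step.

*Step 1: Decomposition.* Write each edge variable as $K$ plus noise, and expand the product. At each vertex that meets no noise edge, write the identity as $E+(I-E)$, where $E$ integrates out that vertex's latent position. Call the vertex *integrated* or *centred* accordingly, and call every non-integrated vertex *retained*. Each term depends only on the labels of its retained vertices. Its average is thus an average over injective labellings of those vertices.

Cutting an arc at its retained vertices leaves a sequence of noise edges and *runs*. A run is a non-empty string of $K$-edges whose interior vertices are integrated. The *skeleton* $\mathfrak s$ of a term records these sequences, the parity of the length of each run, and the status of the junctions. It determines the orientation of every noise edge. A run of length $l$ contributes a block of $\mathcal K^l$, where
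$$\mathcal K=\begin{pmatrix}0&K\\K^*&0\end{pmatrix},$$
and the skeleton determines which block.

Fix $\mathfrak s$, weight its terms by $z^{-2a}w^{-2b}$, and sum over all run lengths. Each noise edge acquires a factor $1/z$ or $1/w$, and each run becomes a block of $G(z)$ or $G(w)$, where
$$G(z)=\sum_{l\ge1}z^{-l}\mathcal K^l=\mathcal K(z-\mathcal K)^{-1}.$$
Call the resulting statistic $U_{\mathfrak s}(z,w)$. In each variable it is rational and vanishes at infinity. Its poles lie at $0$ and at eigenvalues of $\mathcal K$. Extracting coefficients gives
$$T(p,q)=\sum_{\mathfrak s}\frac1{(2\pi i)^2}\oint\!\!\oint\big(p(z^2)-p_\infty\big)\big(q(w^2)-q_\infty\big)U_{\mathfrak s}(z,w)\frac{dz\,dw}{zw}. \tag{4}$$
The sum is over the finitely many skeletons that occur in $T(p,q)$. The contours enclose the poles and may depend on $\mathfrak s$.

The skeleton with no retained vertex gives the mean. In any other skeleton, compose the runs that meet at integrated junctions, and call the resulting kernels between consecutive retained vertices *links*. A skeleton with $j$ links and $k$ noise edges has $j+k$ retained vertices. It has at most $j+2$ runs, and its noise edges form at most $j+4$ strings within the arcs. Hence, for each $\theta<1$,
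$$\sum_{\mathfrak s\text{ with }j\text{ links}}\theta^{k}\le C_\theta^{\,j+1}. \tag{5}$$

*Step 2: Links.* For $r\ge r_0:=\sqrt{1+\delta}$, let $\Gamma_r$ be the boundary of $\{|z|\le r\}\cup\{z:z^2\in\Sigma\}$. On $\Gamma_r$ we have $|z|\ge r$ and $\|(z-\mathcal K)^{-1}\|\le C/|z|$, so $\|G(z)\|\le C$. For $z,w\in\Gamma_r$, every link $H$ has rank at most $2d_F$ and satisfies
$$\|H\|\le C,\qquad\sup_\omega\int|H(\omega,\omega')|^2dF(\omega')\le\frac{Cn\rho}{r^2},\qquad\sup|H|\le Cn\rho. \tag{6}$$
The second bound follows from (1), since $G$ has $\mathcal K$ as a left factor. The same holds in the other variable, so Cauchy–Schwarz gives the third bound for a composite link. For a single run, use $zG(z)=\mathcal K+\mathcal K(z-\mathcal K)^{-1}\mathcal K$ and (1).

*Step 3: One skeleton.* Write $U_{\mathfrak s}$ as the average of terms $f_\iota$ over injective labellings $\iota$. Associate with $\iota$ the undirected graph formed by its retained nodes and noise edges.

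Terms with different graphs are orthogonal. If some pair is a noise edge in only one of them, condition on the positions. Otherwise some centred node occurs in only one of them, and we integrate over its position.

The graph is a union of $j$ paths, some possibly single vertices, or a $k$-cycle when $j=0$. At most $2^jj!$ labellings share a graph, or at most $2k$ when $j=0$. Since $j+k\le4C_0\lambda\log n=o(n)$, there are at least $((1-o(1))n)^{j+k}$ labellings in total.

Centring is a contraction in $L^2$, so we may omit it when bounding $\mathbb E|f_\iota|^2$. If $k\ge1$, bound one factor $V$ by $h$. This opens the cycle into a path, along which we integrate using (2) and (6):
$$n^{-j-k}\,\mathbb E|f_\iota|^2\le h\,r^{-2k}(C\rho/r^2)^j .$$
If $k=0$ and $j\ge2$, bound one link by its supremum. Along the remaining path, use the row bound in (6) for all links but the first, and $\iint|H|^2\le Cd_F$ for the first. If $k=0$ and $j=1$, the singular value decomposition of the continuous kernel $H$ gives $\int|H(\omega,\omega)|\,dF\le Cd_F$, and so $\int|H(\omega,\omega)|^2dF\le Cn\rho d_F$. In both cases,
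$$n^{-j}\,\mathbb E|f_\iota|^2\le Cd_F\rho\,(C\rho/r^2)^{(j-2)_+}.$$

Now apply (5) with $\theta\in(1/r_0,1)$. We obtain
$$\sum_{\mathfrak s\text{ with }j\text{ links}}\|U_{\mathfrak s}(z,w)\|_{L^2}\le \beta\,C_1^{j+1}(j\rho/r^2)^{(j-2)_+/2}. \tag{7}$$
Here $\beta=\sqrt h$ for the sum over skeletons with $k\ge1$, and $\beta=\sqrt{d_F\rho}$ for the sum over those with $k=0$.

*Step 4: Summation.* Put $c_1=(4C_1)^{-2}$. For $j\le c_1/\rho$, take $r=r_0$. Then (7) is at most $C\beta4^{-j}$, and admissibility gives $\oint|p(z^2)-p_\infty|\,|dz/z|\le CM_p$.

For $j>c_1/\rho$, take $r^2=2j\rho/c_1$. Again (7) is at most $C\beta4^{-j}$. The contour integrals are now at most $\exp(Cr^2\log n)=e^{o(j)}$, by **A1**. These skeletons contribute at most $C2^{-c_1/\rho}(\sqrt h+\sqrt{d_F\rho})\le C\sqrt h$ in total. Minkowski's inequality in (4) proves (i).

*Step 5: Skeletons without noise.* For (ii), it remains to improve the bound when $k=0$ and $1\le j\le c_1/\rho$. Here $U_{\mathfrak s}$ has no pole at $0$, and $G(0)=-\operatorname{diag}(\Pi_x,\Pi_y)$. Deform each contour to $\Gamma_*=\partial\{z:z^2\in\Sigma_*\}$. The factor $1/z$ leaves a residue equal to $-p_\infty$ times evaluation at $0$.

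The integration in $z$ is thus against a measure on $\Gamma_*\cup\{0\}$ of total variation at most $C\epsilon_p+|p_\infty|$. Since the non-zero singular values of $K$ are at least $\gamma$, (6) holds on this set with $r=1$. So does (7), if $C_1$ was chosen large enough. This proves the bound for $T(p,q)$.

For $T(p)$, the residues cancel. Odd runs vanish at $z=0$, which leaves two skeletons for each $j$. One has a centred junction and $j$ runs, and the other has an integrated junction and $j+1$ runs. As $\Pi_x^2=\Pi_x$, they give the same statistic with signs $(-1)^j$ and $(-1)^{j+1}$. □

*Proof of Theorem 4.* By (1), $d_F\gamma^2\le n\rho$, so $d_F\le n$. For $t,t'\in[\gamma^2,\lambda]$,
$$\sum_{j=1}^m(p_j-p_{j-1})(t)\,p_{m-j}(t')-1=p_m(t)-1+\sum_{j=1}^m(p_j-p_{j-1})(t)\big(p_{m-j}(t')-1\big),$$
which is $O(me^{-\nu m})$ by Proposition 6. Expand (3) in the singular functions $u_k,v_l$ of $K$. Since $\sum_{k,l}\langle u_k,v_l\rangle^2=\Psi_F\le d_F$, the bias of $\widetilde\Psi_m$ is at most $Cmd_Fe^{-\nu m}$.

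By Proposition 7(ii), the $j$th summand of $\widetilde\Psi_m$ has standard deviation at most $Ce^{(1-\nu)m}\sqrt h+Ce^{-\nu j}\sqrt{d_F\rho}$. Summing over $j$ proves (i). Part (ii) follows in the same way from the bounds for $T(p_m)$. □

### A.3 Proof of Theorem 3

From now on $\lambda=n\rho$, edges are conditionally independent, and **A1** and **A2** hold. Fix $\eta\in(0,1/8)$ and put $s_*=1-3\eta$.

A *Gaussian model* is a list of at most $d-1$ pairs $(s_a,r_a)$ with $|s_a|\le s_*$, $r_a\in\{0,\eta\}$ and $\sum_as_ar_a=0$. For each $a$ and each node $i$, independently draw standard Gaussians $(\xi_{a,i},\zeta_{a,i})$ with correlation $r_a$. Generate $\mathbf A$ with edge probabilities
$$\mathbf P_{ij}=\rho\big(1-\eta+\mathbf M_{ij}/\sqrt\lambda\big),\qquad\mathbf M=\sum_as_a\xi_a\zeta_a^\top,$$
clipped to $[0,\rho]$. Each $\mathbf M_{ij}$, including those with $i=j$, has mean zero and is a sum of independent sub-exponential variables. Bernstein's inequality and **A2** give
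$$\mathbb P\big(|\mathbf M_{ij}|\ge\eta\sqrt\lambda/2\big)\le2e^{-c\min(\lambda/d,\sqrt\lambda)}\le2e^{-c\log^{5/2}n}. \tag{8}$$
Let $\mathcal G$ be the event $\max_{i,j}|\mathbf M_{ij}|<\eta\sqrt\lambda/2$.

Gaussian positions do not satisfy Definition 1. The next result replaces them by positions that do.

**Proposition 8.** *Discard the pairs with $s_a=0$ from a Gaussian model, and suppose $k\ge1$ pairs remain. There is a prior on distributions $F$ as in Definition 1 under which*
$$d_F=k+1,\qquad\Psi_F=1+\sum_ar_a^2+o(1),\qquad\sigma_F\ge(1-o(1))\sqrt\lambda\min_a|s_a|,$$
*and under which the joint law of positions and graph is within $o(1)$ of the Gaussian model in total variation.*

*Proof.* Let $F$ be the empirical distribution of $n^4$ independent copies of
$$\mathbf x=\big(1-\eta,(s_a\xi_a/\sqrt\lambda)_a\big),\qquad\mathbf y=\big(1,(\zeta_a)_a\big).$$
By (8), all $n^8$ inner products lie in $[0,1]$ with probability $1-o(1)$. By Markov's inequality, the empirical second moment matrix of $(1,\xi,\zeta)$ is within $(\log n)/n$ of its mean in Frobenius norm, also with probability $1-o(1)$. Condition on these two events. The three displayed claims follow, using that $\Psi_F$ is invariant under rescaling of coordinates.

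Before conditioning, $n$ draws from $F$ select distinct atoms with probability $1-o(1)$, and are then independent Gaussian positions. This proves the last claim. □

Let $L=\lceil C_\eta\log n\rceil$, with $C_\eta$ large. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, is supported in $(-1,1)$, and satisfies $|\chi^{(k)}|\le(CL)^k$ for $k\le L+1$. Such a function is obtained by convolving a smooth cutoff with $L+1$ uniform densities of width $c/L$. For a statistic $\varphi$ with $|\varphi|\le1$, define
$$\Phi(\mathbf M)=\mathbb E[\varphi(\mathbf A)\mid\mathbf M]\prod_{i,j}\chi\Big(\frac{\mathbf M_{ij}}{\eta\sqrt\lambda}\Big).$$
Then $\Phi$ is smooth, and $\mathbb E\Phi=\mathbb E\varphi(\mathbf A)+o(1)$.

**Proposition 9.** *Uniformly over Gaussian models and statistics $\varphi$:*

(i) *There are numbers $\beta_k(0),\beta_k(\eta)$, bounded in modulus by $C\sqrt k(1+3\eta)^k$, such that for every $a$,*
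$$\frac{\partial}{\partial s_a}\mathbb E\Phi=\sum_{k=1}^Ls_a^{k-1}\beta_k(r_a)+O(n^{-3}).$$

(ii) *Every orthogonal projection $\widehat{\mathbf\Pi}(\mathbf A)$ of rank at most $d$ satisfies $\mathbb E[\xi_a^\top\widehat{\mathbf\Pi}\xi_a\mathbf 1_{\mathcal G}]\le C\sqrt{nd}$, and likewise for $\zeta_a$.*

The numbers $\beta_k$ depend on the whole model and on $\varphi$. What matters is that they are the same for all directions with the same correlation.

*Proof.* *Step 1: Integration by parts.* Let $\partial=(\partial/\partial\mathbf M_{ij})$, an $n\times n$ matrix of commuting operators. Fix $a$, write $s=s_a$, $r=r_a$ and $g=(\xi_a,\zeta_a)\in\mathbb R^{2n}$, and put
$$\mathcal C=\begin{pmatrix}I&rI\\rI&I\end{pmatrix},\qquad\mathcal D=\begin{pmatrix}0&\partial\\\partial^\top&0\end{pmatrix}.$$
Then $g\sim\mathcal N(0,\mathcal C)$ and $\nabla_g\Phi=s(\mathcal D\Phi)g$. Gaussian integration by parts gives
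$$\mathbb E[\Phi\,gg^\top]=\mathbb E[\Phi]\,\mathcal C+s\,\mathbb E[(\mathcal{CD}\Phi)gg^\top].$$
The same identity holds for each derivative of $\Phi$. Iterating it,
$$\mathbb E[\Phi\,gg^\top]=\sum_{k=0}^{L-1}s^k\,\mathbb E[(\mathcal{CD})^k\Phi]\,\mathcal C+s^L\,\mathbb E[((\mathcal{CD})^L\Phi)gg^\top]. \tag{9}$$
Since $\partial_s\mathbb E\Phi=\frac12\mathbb E\operatorname{tr}[(\mathcal D\Phi)gg^\top]$, we also have
$$\partial_s\mathbb E\Phi=\frac12\sum_{k=1}^Ls^{k-1}\,\mathbb E[\operatorname{tr}(\mathcal{CD})^k\Phi]+\frac{s^L}2\,\mathbb E[g^\top(\mathcal D(\mathcal{CD})^L\Phi)g]. \tag{10}$$
Each block of $(\mathcal{CD})^k$ is a combination of words of length $k$ in $\partial$ and $\partial^\top$, with total weight at most $(1+\eta)^k$.

*Step 2: The complement of $\mathcal G$.* On the support of the cutoff, $\mathbb E[\varphi\mid\mathbf M]$ is multilinear, and all its partial derivatives are bounded by $1$. Derivatives of $\Phi$ of order $k\le L+1$ are therefore bounded by $(CL)^k$. Every integrand in (9) and (10) is at most $e^{O(\log^2n)}(1+\|g\|^2)$. By (8), the contribution of $\mathcal G^c$ is smaller than any power of $1/n$.

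*Step 3: Words on $\mathcal G$.* For distinct off-diagonal indices $e_1,\dots,e_k$,
$$\partial_{e_1}\cdots\partial_{e_k}\Phi=\mathbb E[\varphi\,Z_{e_1}\cdots Z_{e_k}\mid\mathbf M],\qquad Z_e=\frac\rho{\sqrt\lambda}\,\frac{\mathbf A_e-\mathbf P_e}{\mathbf P_e(1-\mathbf P_e)}.$$
All other derivatives vanish. Given $\mathbf M$, the $Z_e$ are independent and centred, with variance at most $[n(1-2\eta)(1-\rho)]^{-1}$.

For a word $w$ of length $1\le k\le L+1$, let $w[Z]$ be the matrix $w(Z)$ with every monomial containing a repeated or diagonal variable deleted. Then $w(\partial)\Phi=\mathbb E[\varphi\,w[Z]\mid\mathbf M]$. We claim that
$$\mathbb E\big[(\operatorname{tr}w[Z])^2\mid\mathbf M\big]\le\frac{Ck}{(1-2\eta)^k},\qquad\mathbb E\big[\|w[Z]\|_{\rm Frob}^2\mid\mathbf M\big]\le\frac{Ckn}{(1-2\eta)^k}. \tag{11}$$

Distinct monomials are orthogonal, so for the trace we count pairs of sequences in $[n]^k$ that give the same set of $k$ edges. Suppose node $v$ occurs $m_v$ times in the first sequence. The second is an Euler tour of the same multigraph. It is determined by a pairing of the $2m_v$ edge ends at each node, a first edge, and a direction. The number of pairs is therefore at most
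$$2k\sum_{[n]^k}\prod_v(2m_v-1)!!=2k\,\mathbb E(\chi_n^2)^k\le2k(n+2k)^k,$$
where $\chi^2_n$ is a chi-squared variable. For the Frobenius norm, join the two ends of each open walk by an auxiliary edge, and use the same count with $k+1$ in place of $k$. As $k^2/n\to0$ and $k\rho\to0$, this proves (11).

*Step 4: Conclusion.* We have $(1+\eta)/\sqrt{1-2\eta}\le1+3\eta$ and $s_*(1+3\eta)<1$. By (11), the remainders in (9) and (10) are $O(n^{-3})$ when $C_\eta$ is large. Part (i) follows with $\beta_k(r)=\frac12\mathbb E[\operatorname{tr}(\mathcal{CD})^k\Phi]$.

For (ii), take the $(i,j)$ entry of a diagonal block of (9) with $\varphi=\widehat{\mathbf\Pi}_{ij}$, and sum over $i,j$. The left side dominates the expectation to be bounded. The term $k=0$ is at most $d$. By Cauchy–Schwarz, (11) and $\|\widehat{\mathbf\Pi}\|_{\rm Frob}\le\sqrt d$, the $k$th term is at most $C\sqrt{knd}\,(s_*(1+3\eta))^k$. Summing over $k$ completes the proof. □

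*Proof of Theorem 3.* Choose $\eta$ with $s_*>\gamma$. Take $\lfloor(d-1)/2\rfloor$ copies each of $(s_*,\eta)$ and $(-s_*,\eta)$, and add $(s_*,0)$ if $d$ is even. Proposition 8 gives a prior on $\mathcal F(d,\gamma)$ with $d_F=d$ and $\Psi_F/d\to\eta^2$. Since the traces are bounded by $d$, we may work in the Gaussian model.

The column space of $\mathbf X$ is that of $\Xi=[\mathbf 1,\xi_1,\dots,\xi_{d-1}]$. As $d=o(n)$, we have $\Xi^\top\Xi\succeq(n/2)I$ with probability $1-o(1)$, and then $\mathbf\Pi_{\mathbf X}\preceq(2/n)\Xi\Xi^\top$. Proposition 9(ii) gives
$$\mathbb E\operatorname{tr}(\widehat{\mathbf\Pi}\mathbf\Pi_{\mathbf X})\le2+Cd\sqrt{d/n}+o(d)=o(d).$$
The argument for $\mathbf Y$ is identical. □

### A.4 Proof of Theorem 1

We shrink some singular values to zero, while moving the others so as to conceal the change.

An *$\epsilon$-erasure* with parameters $(D,D_0,\alpha)$ is a continuously differentiable path $t:[0,1]\to[0,1]^D$ such that:

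- all coordinates are positive on $[0,1)$, and each $\sqrt{t_a}$ has total variation at most $1$;
- all coordinates of $t(0)$ are at least $\alpha$;
- exactly $D_0\ge1$ coordinates of $t(1)$ vanish, and the others are at least $\alpha$;
- $\big|\sum_a\dot t_at_a^{\,l-1}\big|\le\epsilon$ at all times, for every $l\ge1$.

**Proposition 10.** *There is $\epsilon_\eta>0$ with the following property. If an $\epsilon_\eta$-erasure exists with $4D+1\le d$ and $(1-4\eta)\sqrt\alpha\ge\gamma$, then $\mathcal R_\Psi\ge c_\eta D_0$ and $\mathcal R_{\dim}\ge c_\eta D_0$. The first bound holds even if $d_F$ is revealed.*

*Proof.* At time $\tau$, use the Gaussian model with the $2D$ pairs $(\pm s_*\sqrt{t_a(\tau)},\eta)$. Apply Proposition 9(i) and the chain rule. The terms with odd $k$ cancel between the two signs, so
$$\mathbb E_1\Phi-\mathbb E_0\Phi=\int_0^1\sum_{l\le L/2}s_*^{2l}\beta_{2l}(\eta)\sum_a\dot t_at_a^{\,l-1}\,d\tau+O(Dn^{-3}).$$
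This is at most $C_\eta\epsilon+o(1)$ in modulus, uniformly in $\varphi$. For small $\epsilon$, the two priors given by Proposition 8 thus yield graph laws within total variation $1/2$. Both priors lie in $\mathcal F(d,\gamma)$, and their dimensions differ by $2D_0$. Le Cam's method gives the bound on $\mathcal R_{\dim}$.

For $\mathcal R_\Psi$, add the $2D$ pairs $(\pm s_*\sqrt{t_a(1-\tau)},0)$. Their contribution is bounded in the same way, using $\beta_{2l}(0)$. The two priors now have equal dimension, while their values of $\Psi_F$ differ by $2\eta^2D_0+o(1)$. □

**Proposition 11.** *Fix $\gamma\in(0,1)$ and $\nu\in(\kappa(\gamma),1)$. For some $\eta$ and all large $d$, the hypothesis of Proposition 10 holds with $D_0\ge c\,d^{1-\nu}/\log^7d$.*

*Proof.* Choose $\eta$ and $\alpha<\alpha'<\beta<1$ with $(1-4\eta)\sqrt\alpha\ge\gamma$, such that Brownian motion from $0$ hits $E=[\alpha',\beta]$ before the unit circle with probability at least $1-\nu$. This is possible because that probability tends to $1-\kappa(\gamma)$ as $E$ increases to $(\gamma^2,1)$.

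*Step 1: Nodes.* Put $Q=d/\log^7d$ and $b_s(z)=(z-s)/(1-sz)$. Choose the number $m$ and the points $t_1,\dots,t_m\in E$ jointly to maximise
$$Q^m\prod_{i<j}|b_{t_i}(t_j)|.$$
A maximum exists because $|b_s(t)|\le\beta$ for $s,t\in E$. Let $B=\prod_ib_{t_i}$ and $B_j=B/b_{t_j}$. Moving, deleting or adding a point cannot increase the objective, so
$$|B_j(t_j)|=\max_E|B_j|\ge Q^{-1}\ge\max_E|B|.$$
It follows that $\beta^{m-1}\ge1/Q$, so $m\le C\log Q$. The two-constants theorem gives $|B(0)|\le Q^{-(1-\nu)}$.

The denominator of $B_j$ has logarithmic derivative $O(m)$ on $E$, and so varies by a bounded factor on subintervals of length $|E|/m$. Applying Markov's polynomial inequality to the numerator on these subintervals gives $\max_E|B_j'|\le Cm^3|B_j(t_j)|$. Since $B_j(t_i)=0$, we get $|t_i-t_j|\ge cm^{-3}$ for $i\ne j$.

Consequently, if each node moves by at most $c\log^{-4}Q$, the nodes remain distinct points of $(\alpha,(1+\beta)/2]$. The products formed from the moved nodes satisfy
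$$|B_j(t_j)|\ge c/Q,\qquad|B(0)|\le CQ^{-(1-\nu)}. \tag{12}$$

*Step 2: The path.* For $u\in[0,\alpha]$, partial fractions give
$$\frac{B(u)}{(z-u)B(z)}=\frac1{z-u}+\sum_j\frac{v_j}{z-t_j},\qquad v_j=-\frac{(1-t_j^2)B_j(u)}{(1-t_ju)B_j(t_j)}.$$
As $|b_s(u)|\le|b_s(0)|$ for $0\le u\le s$, (12) yields $|B(u)|\le CQ^{-(1-\nu)}$ and $|v_j|\le CQ^\nu$.

Let $D_0=\lfloor c_2Q^{1-\nu}\rfloor$ coordinates follow $u(\tau)=\alpha(1-\tau)$. Place $N=\lceil Q\log^5Q\rceil$ coordinates at each node, and move the nodes according to
$$N\dot t_j=D_0\,\dot u\,v_j,$$
with $v_j$ computed from the current positions. While (12) holds, $|\dot t_j|\le C\log^{-5}Q$. The nodes therefore stay in the permitted range, and the solution exists on $[0,1]$.

Summing over all coordinates,
$$\sum_a\dot t_at_a^{\,l-1}=\frac{D_0\dot u}{2\pi i}\oint_{|z|=1}\frac{z^{l-1}B(u)}{(z-u)B(z)}\,dz.$$
Since $|B|=1$ on the circle, this is at most $Cc_2$ in modulus for every $l$. Take $c_2$ small enough that $Cc_2\le\epsilon_\eta$. Finally, $D=D_0+mN\le CQ\log^6Q=o(d)$. □

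**Proposition 12.** *For $\gamma\le1$ we have $\mathcal R_\Psi\ge c\sqrt{d\rho}$, even if $d_F$ is revealed.*

*Proof.* Let $k$ be the largest power of $4$ with $2k\le d$, and write $\mathbf J$ for a matrix of ones. Let $\mathbf H$ be the $k\times k$ Kronecker power of $\mathbf J_4-2\mathbf I_4$. It is symmetric with entries $\pm1$, and satisfies $\mathbf H^2=k\mathbf I$ and $\mathbf H\mathbf 1=\sqrt k\,\mathbf 1$. So $\mathbf B_0=(\mathbf J_k+\mathbf H)/2$ is a binary matrix with singular values at least $\sqrt k/2$.

Consider the co-blockmodel with block matrix $\left(\begin{smallmatrix}0&\mathbf B_0\\\mathbf B_0&0\end{smallmatrix}\right)$, and put $\pi=8k/\lambda=o(1)$. With probability $1-\pi$, a node's two communities are independent and uniform among the last $k$. With probability $\pi$ they lie among the first $k$. In that case they are equal and uniform with probability $\theta$, and independent and uniform otherwise. Then $d_F=2k$ and
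$$\sigma_F^2\ge\frac{\lambda^2\pi(1-\pi)}{4k}\ge\lambda,\qquad\Psi_F=2+(k-1)\theta^2.$$

Compare $\theta=1/2$ with $\theta=1/2+c_3(n\pi)^{-1/2}$. Even if all communities are observed, the Kullback–Leibler divergence is at most $Cc_3^2$. The values of $\Psi_F$ differ by at least $c_3(k-1)\sqrt{\rho/(8k)}$. Le Cam's method with small $c_3$ gives the claim. □

*Proof of Theorem 1.* For the upper bounds, apply Theorem 4 with $h=1$, $m=\lfloor\log d\rfloor$ and $\nu>\kappa-\varepsilon$. For the lower bounds, combine Propositions 10 and 11, taking $\nu<\kappa+\varepsilon$, with Proposition 12. □

### A.5 Proof of Theorem 2

*Sufficiency.* Suppose $\gamma\log d\to\infty$, and put $b=\sqrt{(\log d)/\gamma}$. Then $b\gamma\to\infty$ and $b=o(\log d)$. Take $R,\delta,\psi$ from Proposition 5 with $a=1/4$. The entire function
$$f(t)=\Big(1-\frac{\sin(b\sqrt t)}{b\sqrt t}\Big)^2$$
is divisible by $t^2$ and bounded by $e^{Cb}$ on $|t|\le6R$. It therefore has a Taylor polynomial $\hat p$ of degree $O(b)$ that is within $1/b$ of it on $|t|\le3R$.

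By Proposition 5 and Cauchy's estimate, $p=\hat p\circ\psi$ is admissible, with $p_\infty=\hat p(R)$ and $M_p\le e^{Cb}=d^{o(1)}$. For $t\in[\gamma^2,\lambda]$, the value $\psi(t)$ is real and at least $\gamma^2/2$, so $|p(t)-1|\le C/(b\gamma)=o(1)$. By (3), $T(p,p)$ and $T(p)$ estimate $\Psi_F$ and $d_F$ with bias $o(d)$. By Proposition 7(i), whose constants do not involve $\gamma$, their standard deviations are at most $d^{1/2+o(1)}$.

*Necessity.* Pass to a subsequence along which $\gamma\log d$ is bounded. We construct an erasure with $D_0\ge cd$.

Take $\eta=1/10$, $m=\lceil2\log_2d\rceil$ and $q=1/(4m^2)$. Put $\alpha=C_3q$, with the constant $C_3\ge1$ large enough that $(1-4\eta)\sqrt\alpha\ge\gamma$. Start from the nodes
$$t_j=2\alpha+qx_j^2,\qquad x_j=j-\tfrac12,\qquad1\le j\le m,$$
and let $\ell_j$ be their Lagrange basis polynomials. For $u\in[0,\alpha]$,
$$|\ell_j(u)|\le\prod_{i\ge1}\Big(1+\frac{2C_3}{x_i^2}\Big)\prod_{i\ge1,\ i\ne j}\Big|1-\frac{x_j^2}{x_i^2}\Big|^{-1}\le\frac Cj. \tag{13}$$
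Here the added factors with $i>m$ all exceed $1$. The second product equals $2/(\pi x_j)$, as one sees by differentiating $\cos\pi x=\prod_i(1-x^2/x_i^2)$ at $x_j$.

Suppose each $t_j$ moves by at most $q\sqrt j/10$. The relative change in $t_i-t_j$ is then at most $\frac15|i-j|^{-3/2}$, and that in $t_i-u$ is at most $\frac25i^{-3/2}$. Both are summable in $i$, so (13) persists with a larger constant.

Let $D_0$ coordinates follow $u(\tau)=\alpha(1-\tau)$. Place $N_j=\lceil C_4D_0j^{-3/2}\rceil$ coordinates at $t_j$, and move the nodes according to
$$N_j\dot t_j=-D_0\,\dot u\,\ell_j(u),$$
with $\ell_j$ computed from the current nodes. For large $C_4$, (13) gives $|\dot t_j|\le q\sqrt j/10$. Hence the solution exists on $[0,1]$, the nodes stay in $[\alpha,1/2]$, and each $\sqrt{t_j}$ has total variation at most $1$.

The number of coordinates satisfies $D\le CD_0+m$, so we may take $D_0=\lfloor cd\rfloor$ with $4D+1\le d$. Lagrange interpolation gives $\sum_a\dot t_at_a^{\,l-1}=0$ for $l\le m$. For $l>m$, this sum is at most $D2^{-m}\le1/d$ in modulus. Proposition 10 now gives $\mathcal R_\Psi\ge cd$ and $\mathcal R_{\dim}\ge cd$ along the subsequence. □
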